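# Online Boosting Pays for Every Round: Noise Amplification in Cost-Sensitive Stream Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online AdaBoost and its cost-sensitive variants converge to their batch counterparts for a fixed ensemble size $M$. We ask how the price of the single pass depends on $M$. After $n$ examples, the asymptotic mean squared error of the online score is at least $M/n$, for every data distribution, every choice of costs and every choice of polynomial forgetting rates. The constant is sharp, and the bound holds even when the batch error is bounded in $M$. If batch AdaBoost approaches a nondegenerate cycle, the online error grows exponentially in $M$. For AdaC2, an arbitrarily small difference between the two costs can turn linear growth into exponential growth. We also give instances on which $O(\log n)$ stages destroy every polynomial rate of convergence, while batch boosting keeps the rate $n^{-1/2}$ at all depths.

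## 1 Introduction

Classifiers for rare events, such as seizures or intrusions, often have to be trained in one pass over a stream. The online boosting algorithm of Oza and Russell [2] does this by replacing the weighted error of each round with a running estimate. Wang and Pineau [1] extended the construction to AdaC2, CSB2, RUSBoost and SMOTEBoost. In their experiments, online boosting approached its batch counterpart more slowly than online bagging did. They traced this to unreliable running estimates early in the stream. They also proposed discounting those estimates with forgetting factors, in order to handle drift.

This suggests a question. In batch boosting, a later round can correct a sampling error made by an earlier one, so repeating a few classifiers many times need not add variance. *Can the later stages of an online ensemble make the same correction?* We show that they cannot. The contributions are as follows.

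1. **A universal law.** Each stage costs at least as much variance as a new free parameter, even if its classifier has been used before. No assignment of polynomial forgetting rates to the stages removes this cost.
2. **A classification of growth.** For AdaBoost, the variance is of order $M$ when the votes are summable. It is exponential in $M$ on every cycle with a nonzero edge and correlated consecutive classifiers.
3. **An instability caused by costs.** On the same data, online AdaC2 can have linear variance with equal costs and exponential variance with unequal costs. The batch variance is bounded in both cases.
4. **A finite-depth threshold.** On unstable cycles, we determine how the convergence exponent falls from $1/2$ to $0$ as $M/\log n$ increases.

Section 2 reviews related work and Section 3 recalls the algorithms. Section 4 develops the method, and Section 5 states the theorems. Section 6 gives examples, Section 7 discusses the results, and Section 8 concludes. The proofs of the lemmas and theorems are in the Supplementary Materials.

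## 2 Related Work

The closest theoretical results are the convergence theorems for naive Bayes base learners in [3] and [1]. They fix $M$ and give no rate. Pelossof et al. [4] measured the distance between online and batch votes experimentally, using preselected classifiers, and proposed a corrected update. The mistake bounds of [5], [6] concern different algorithms under an online weak learning assumption. To our knowledge, no lower bound in $M$ on the sampling error of the algorithms in [1], [2] was known. Cycles of batch AdaBoost were studied by Rudin, Daubechies and Schapire [7], whose three-point example we use. AdaBoost need not always cycle [8].

Several of our tools come from other fields.

- Lemma 1 is an instance of the classical central limit theorem for stochastic approximation [9].
- The equality case of Theorem 1 is the identity behind triangular input-balanced filters [10]. It reflects the fact that the identity minus the Cesàro operator is an isometry of $L^2(0,\infty)$ [11].
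- Noise amplification along a cascade is called string instability in control theory, where it is explained by Bode-type integrals [12]. That viewpoint motivates Theorems 1 and 3.
- The criterion in Theorem 3 resembles Kolmogorov's reversibility criterion.
- Theorem 4 adapts the passage from linear to nonlinear instability of Guo and Strauss [13].

## 3 Technical Background

### 3.1 Batch cost-sensitive boosting

The examples $\omega_n=(x_n,y_n)$, with $y_n=\pm1$, are i.i.d. from a distribution $P$ with finite support $\Omega$. Write $\langle f,g\rangle=\mathbb E_P[fg]$. The classifier $h_m$ of round $m$ has margin $u_m(x,y)=yh_m(x)$, which we assume takes both values $\pm1$ on $\Omega$. For a positive measure $D$ on $\Omega$, put

$$\alpha_m(D)=\frac12\log\frac{\sum_{u_m=1}\kappa D}{\sum_{u_m=-1}\kappa D},\qquad R_m(\omega;D)=\frac{\kappa'_m(\omega)\,e^{-\alpha_m(D)u_m(\omega)}}{Z_m(D)}.$$

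Here $Z_m(D)$ makes $R_m$ average to one under the normalized measure $D$. With $C_y$ equal to the cost $C_P$ or $C_N$ of class $y$, the factors are:

| Algorithm | $\kappa$ | $\kappa'_m$ |
|---|---|---|
| AdaBoost, RUSBoost | $1$ | $1$ |
| AdaC2 | $C_y$ | $C_y$ |
| CSB2 | $1$ | $C_y$ if $u_m=-1$, otherwise $1$ |

These give the normalization-free updates displayed in Section 4.2 of [1].

The population run is $D_1=P$, $D_{m+1}=D_mR_m(\cdot;D_m)$. Its votes are $\alpha_m=\alpha_m(D_m)$ and its score is $F=\sum_{m\le M}\alpha_mh_m$. The batch algorithm starts the same recursion from the empirical distribution.

### 3.2 Online cost-sensitive boosting

Example $n$ enters the first stage with weight $\lambda_1(n)=1$. Starting from $S_m(0)=0$, stage $m$ performs

$$S_m(n)=\beta_{m,n}S_m(n-1)+\lambda_m(n)\mathbf 1_{\omega_n},\qquad \lambda_{m+1}(n)=\lambda_m(n)R_m(\omega_n;S_m(n)).$$

Its vote is $\alpha_m(n)=\alpha_m(S_m(n))$, and the online score is $F_n=\sum_m\alpha_m(n)h_m$. An implementation stores only the few sums of $S_m$ that it needs, such as the weights of correct and wrong predictions. Any finite convention may be used for ratios that are undefined at the start.

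We allow forgetting factors $\beta_{m,n}=(1-1/n)^{c_m-1}$ for $n\ge2$, with arbitrary exponents $c_m>1/2$. The standard algorithms have $c_m=1$. Larger exponents forget faster.

We assume that the classifiers **settle**. That is, online learner $m$ almost surely outputs $h_m$ from some time on, and batch learner $m$ outputs $h_m$ with probability tending to one. This is automatic for preselected classifiers, as in [4]. It also holds for discrete naive Bayes when no posterior under any $D_m$ is tied. Indeed, by induction on $m$ and the strong law, the Poisson-resampled training set of learner $m$ converges in distribution to $D_m$, and the learner is constant near $D_m$.

## 4 Methods

Let $\ell_m\in L^2(P)$ be the derivative of the $m$th vote with respect to the log-weights:

$$\langle\ell_m,f\rangle=\tfrac12\big(\mathbb E[f\mid u_m=1]-\mathbb E[f\mid u_m=-1]\big),$$

where the expectations are taken under the normalized measure $\kappa D_m$. Then

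$$\langle\ell_m,1\rangle=0,\qquad\langle\ell_m,u_m\rangle=1.\tag{1}$$

For AdaBoost and AdaC2, $\langle\ell_m,f\rangle=\mathbb E_{D_{m+1}}[u_mf]$.

Let $U,W:\mathbb R^M\to L^2(P)$ have columns $u_m$ and $\ell_m$ respectively. Put $B_{mj}=\langle\ell_m,u_j\rangle$, and let $A$ be the lower triangle of $B$, including its unit diagonal. Finally, put $\Gamma=W^*W$ and $G=\operatorname{diag}(c_m)$.

**Lemma 1.** *The vector $\sqrt n(\alpha_m(n)-\alpha_m)_{m\le M}$ converges in law to $\mathcal N(0,\Sigma)$, where*

$$N\Sigma+\Sigma N^{\top}=G\Gamma G,\qquad N=GA-\tfrac12I.\tag{2}$$

*The batch votes have limiting covariance $\Sigma^b=A^{-1}\Gamma A^{-\top}$. The difference between the online and batch votes has limiting covariance $\Sigma-\Sigma^b$.*

We study

$$V_M=\operatorname{tr}(U\Sigma U^*),\qquad V_M^b=\operatorname{tr}(U\Sigma^bU^*).$$

Thus $V_M$ is the mean of the limiting law of $n\|F_n-F\|^2_{L^2(P)}$, and $V_M^b$ is its batch analogue. The corresponding quantity for the gap between the two scores is $V_M-V_M^b$.

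Both have a product form. By (1), $Q_mf=\langle\ell_m,f\rangle u_m$ defines a rank-one projection, in general oblique. Set

$$\Theta_M(z)=(I-zQ_M)\cdots(I-zQ_1).$$

**Lemma 2.** *If all $c_m=c$ and $z_c(\tau)=c/(c-\frac12+\mathrm i\tau)$, then*

$$V_M=\frac1{2\pi}\int_{\mathbb R}\|I-\Theta_M(z_c(\tau))\|_{HS}^2\,d\tau,\qquad V_M^b=\|I-\Theta_M(1)\|_{HS}^2.\tag{3}$$

For $c=1$, the point $z_c(\tau)$ runs over the circle $|1-z|=1$. A batch round ($z=1$) removes the error along $u_m$. An online stage only multiplies that component by a number of modulus one.

## 5 Theoretical Analysis

**Theorem 1 (universal law).** *For every algorithm above, every $P$, all costs and all forgetting exponents,*

$$V_M\ge M.$$

*In particular, $\liminf_n n\,\mathbb E\|F_n-F\|_{L^2(P)}^2\ge M$. Equality $V_M=M$ holds for standard online AdaBoost whenever every $h_m$ has error $1/2$ under $P$. In that case $\Sigma=I$, while $V_M^b\le4\dim\operatorname{span}(u_1,\dots,u_M)$.*

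So on fair-coin labels, the online votes are asymptotically independent even if all $M$ classifiers are the same.

The next two theorems concern an infinite sequence of rounds on a fixed $\Omega$.

**Theorem 2 (linear growth).** *For AdaBoost with $c_m=1$ and $\sum_m|\alpha_m|<\infty$, there is a constant $K$ such that $M\le V_M\le KM$ and $V_M^b\le K$ for all $M$.*

We say that the population run *approaches a cycle of period $p$* if $h_m$ is eventually $p$-periodic and $D_m$ converges along each residue class modulo $p$. We require that $u_m$ take both values with positive probability under its limiting distribution. Evaluate $\ell_m$, $B$ and $Q_m$ on the limiting cycle, and let $\Theta(z)$ be the product over one period. With $\rho$ denoting spectral radius, define

$$\gamma(c)=\frac1p\sup_{\tau}\log\rho\big(\Theta(z_c(\tau))\big),\qquad \gamma_0=\frac1p\max_{|z-1/2|\le1/2}\log\rho(\Theta(z)).$$

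Both are nonnegative, because $\Theta(0)=I$.

**Theorem 3 (exponential growth).** *Suppose that the run approaches a cycle and all $c_m=c$.*

*(a) $V_M=\exp(2\gamma(c)M+o(M))$.*

*(b) If $\prod_{m=1}^pB_{m+1,m}\ne\prod_{m=1}^pB_{m,m+1}$, with indices modulo $p$, then $\gamma(1)>0$.*

*(c) For AdaBoost, $\gamma(1)>0$ on every cycle that has a nonzero edge $r_m=\mathbb E_{D_m}u_m$ and satisfies $\mathbb E_{D_{m+1}}[h_mh_{m+1}]\neq0$ for all $m$.*

These results let $n\to\infty$ first. In the last theorem the ensemble grows with the stream. For $M=\lfloor L\log n\rfloor$ with $L>0$, define the worst errors from time $n$ onward in the accumulated weights and in the votes:

$$\mathcal E_n=\max_{m\le M}\sup_{i\ge n}\|S_m(i)/i-D_m\|_\infty,\qquad \Delta_n=\max_{m\le M}\sup_{i\ge n}|\alpha_m(i)-\alpha_m|.$$

A run is *primed* if its state at time $n$ is the exact batch solution on the first $n$ examples.

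**Theorem 4 (logarithmic depth).** *Suppose that the classifiers are preselected, $c_m=1$, the sequence $(h_m,D_m)$ is periodic from $m=1$, and $\gamma_0>0$.*

*(a) For any state at time $n$ that is independent of the later examples, and any $\theta>0$,*

$$\Pr\big(\mathcal E_n\le n^{-\theta}\ \text{ and }\ \Delta_n\le n^{L\gamma_0-1/2-\theta}\big)\to0.$$

*In particular, if $L\ge1/(2\gamma_0)$, then $\Pr(\mathcal E_n\le n^{-\theta})\to0$ for every $\theta>0$.*

*(b) For a primed run with $L<1/(2\gamma_0)$, we have $\Delta_n=n^{L\gamma_0-1/2+o_P(1)}$.*

## 6 Examples

This section addresses two questions. Can the online algorithm be unstable while the batch algorithm is stable? Can the costs alone be responsible?

### 6.1 Cycles of three classifiers

Suppose that three linearly independent margins are used cyclically, with $B_{m,m-1}=-a$ and $B_{m,m-2}=-b$ for all $m$. Write an element of their span as $\sum_j\upsilon_ju_j$. The factor $I-zQ_m$ replaces $\upsilon_m$ by $(1-z)\upsilon_m+z(a\upsilon_{m-1}+b\upsilon_{m-2})$. Hence the eigenvalues of $\Theta(z)$ on the span are the cubes of the roots of

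$$\mu^3-z(a\mu^2+b\mu)-(1-z)=0.\tag{4}$$

Modulo the span, $\Theta(z)$ is the identity.

For small $z$, the root near $\mu_0=e^{2\pi\mathrm i/3}$ satisfies $\mu^3=1+z(a\mu_0^2+b\mu_0-1)+O(z^2)$. Taking $z=-\mathrm ic/\tau+O(\tau^{-2})$ gives

$$|\mu|^3=1+\frac{\sqrt3\,c\,(b-a)}{2\tau}+O(\tau^{-2}).$$

This expansion applies to $z=z_c(\tau)$. With $c=1$, it also applies to $z=1/(1+\mathrm i\tau)$, which lies on the boundary of the disc defining $\gamma_0$. Choosing the sign of $\tau$, we obtain

$$a\ne b\quad\Longrightarrow\quad\gamma_0>0\ \text{ and }\ \gamma(c)>0\ \text{ for every }c>\tfrac12.\tag{5}$$

### 6.2 AdaBoost on three points

Let $\varphi$ be the golden ratio and $P=\frac12(\varphi^{-2},\varphi^{-1},1)$. Let $h_m$ err only on point $m \bmod 3$. Each round shifts the weights cyclically, as in [7]. Here $a=\varphi^{-1}$ and $b=\varphi^{-2}$, so (5) applies. Equation (4) factors as

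$$(\mu-1)\big(\mu^2+(1-z/\varphi)\mu+1-z\big)=0.$$

The root $1$ belongs to the constants. At $z=1$ the other roots are $0$ and $-\varphi^{-2}$, so the batch cycle is attracting. Since $I-\Theta_M(1)=\sum_mQ_m\Theta_{m-1}(1)$ and each $Q_m$ annihilates constants, $V_M^b$ is bounded.

For the online algorithm, put $1-z=e^{2\mathrm i\vartheta}$ and $\mu=e^{\mathrm i\vartheta}\nu$. The quadratic becomes

$$\nu+\nu^{-1}=-(\cos\vartheta+\mathrm i\varphi^{-3}\sin\vartheta).$$

The map $\nu\mapsto\nu+\nu^{-1}$ sends $|\nu|=e^\gamma$ to the ellipse with semi-axes $2\cosh\gamma$ and $2\sinh\gamma$. Therefore $2\sinh\gamma(1)=\varphi^{-3}$, and

$$V_M=(1.2655\ldots)^{M+o(M)},\qquad V_M^b=O(1).$$

### 6.3 AdaC2 on imbalanced data

Let $x\in\mathbb Z/3$, and let $h_m(x)=-1$ exactly when $x=m \bmod 3$. Let $P(x,y)\propto e^{yg_1(x)}$ for an arbitrary $g_1\in\mathbb R^3$. Every class ratio occurs in this family. Put $C=C_P/C_N$.

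**Corollary.** *For every $g_1$ there is $C_0>1$ with the following properties.*

- *If $C=1$, standard online AdaC2 has $V_M$ of order $M$.*
- *If $1<C<C_0$, then $V_M$ grows exponentially for every common forgetting exponent $c$.*
- *In both cases $V_M^b$ is bounded.*

*Proof.* Let $t=\frac12\log C$. Then $D_m(x,y)\propto e^{yg_m(x)}$, where

$$g_{m+1}=g_m+t-\alpha_mh_m$$

and $\alpha_m$ minimizes $\sum_x\cosh g_{m+1}(x)$.

For $1\le C<\varphi$, define $g\ge0$ by $\tanh g=2\sinh2t=C-1/C$. This is equivalent to

$$\sinh(g+2t)=\sinh g+\sinh(g-2t).\tag{6}$$

There is then a cycle with $\alpha_m=3t$, in which $g_{m+1}$ takes the values $g+2t,\ g,\ g-2t$ at $x=m,\ m-1,\ m-2$. Equation (6) is exactly the first-order condition for $\alpha_m$.

Let $q_0,q_1,q_2$ be the marginal probabilities of these three cells. They are proportional to $\cosh(g+2t),\ \cosh g,\ \cosh(g-2t)$. We have $a=1-2q_2$ and $b=1-2q_1$.

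By (6) and the strict inequality $\sqrt{1+(v+w)^2}<\sqrt{1+v^2}+\sqrt{1+w^2}$, we get $q_0<1/2$. Hence $a,b>0$ and $a+b=2q_0<1$. So at $z=1$ all roots of (4) lie inside the unit circle, and the cycle attracts nearby $g_1$ geometrically. For $t>0$ we have $g>2t$, so $a>b$.

At $t=0$, the run is cyclic coordinate descent on the strongly convex function $\sum_x\cosh g(x)$, so it converges to $0$ [14]. The convergence is geometric, and Theorem 2 applies.

The three-round map is smooth in $t$ and in the state. For all small $t$, it is therefore a contraction, in a suitable norm, of one fixed neighborhood of $0$. The run enters the interior of this neighborhood when $t=0$, and hence also when $t$ is small. Thus it approaches the cycle, and Theorem 3(a) and (5) give exponential growth.

Finally, $I-\Theta_M(1)=\sum_m(I-Q_M)\cdots(I-Q_{m+1})Q_m$. The products decay geometrically on the span of the margins, so $V_M^b$ is bounded. ∎

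Theorem 4 applies to Section 6.2. It also applies to this example for every $1<C<\varphi$, when $P$ lies on the cycle.

In both cases the batch map contracts near the cycle. For AdaC2, the ratios of the products $D(x,1)D(x,-1)$ are conserved and enter the map as smooth parameters. Consequently the batch weights and votes have error $O_P(n^{-1/2})$, uniformly over all depths and all sample sizes $i\ge n$.

## 7 Discussion of the Results

The effect is not caused only by the first few examples. Those examples do not appear in (2), and Theorem 4(b) starts from the exact batch solution.

The mechanism is visible in (3). For standard online AdaBoost, each factor $I-zQ_m$ is unitary in $L^2(D_{m+1})$. If the weights converge, these norms nearly agree, and errors accumulate without being damped. If the weights cycle, the norm keeps changing and the errors can be amplified. Unequal costs can keep the weights moving on data where AdaBoost would come to rest.

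Forgetting does not solve the problem. By Theorem 1 it cannot beat $M$, even with a separate rate for each stage. By (5), no common rate removes the exponential growth in our examples.

The results have limits. They concern scores, votes and weights, and do not bound the classification error. They do not cover constant forgetting factors, or base learners such as LDA whose decision boundaries keep moving. The exponent $\gamma_0$ can be much smaller than $\gamma(1)$, and Theorem 3(c) does not assert that it is positive. For nonperiodic runs with nonsummable votes, we prove only the linear lower bound.

## 8 Conclusions

Online boosting pays at least one unit of variance for every stage, and exponentially more on nondegenerate AdaBoost cycles. Cost sensitivity alone can cause the transition. On unstable instances, consistency for fixed $M$ coexists with the loss of every polynomial rate at logarithmic depth. It remains open whether exponential growth also holds for all nonperiodic AdaBoost runs whose edges are bounded away from zero.

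## Supplementary Materials

### A. The error recursion

Let $\xi_n(\omega)=\mathbf 1[\omega_n=\omega]/P(\omega)-1$. These vectors are i.i.d., bounded and centered. By (1), $W^*\xi_n$ has covariance $\Gamma$. Define the weighted running mean

$$(H_mx)(n)=\sum_{i\le n}i^{c_m-1}x_i\Big/\sum_{i\le n}i^{c_m-1}.$$

Define $s_m$ by $S_m(n)/\sum_{i\le n}(i/n)^{c_m-1}=D_m(1+s_m(n))$. Put $\delta_m(n)=\alpha_m(n)-\alpha_m$ and

$$\psi_m(s)=\log R_m(\cdot;D_m)-\log R_m(\cdot;D_m(1+s)).$$

Let $f_m(n)(\omega)$ be the logarithm of the weight that the state at time $n$ gives to $\omega$ at stage $m$, divided by $D_m(\omega)/P(\omega)$. Set it to zero when it is undefined. The algorithm then reads

$$s_m=H_m\big[(1+\xi)e^{f_m}-1\big],\qquad f_{m+1}=f_m-\psi_m(s_m),\qquad f_1=0.\tag{7}$$

The map $\psi_m$ is smooth near $0$, and $\psi_m(0)=0$. Its derivative $J_m$ annihilates constants and agrees with $Q_m$ modulo constants. Moreover,

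$$\delta_m=\langle\ell_m,s_m\rangle+O(|s_m|^2),\qquad f_m\equiv-\sum_{j<m}\delta_ju_j\ \text{ modulo constants}.\tag{8}$$

Finitely many examples are processed before the classifiers settle and all ratios are defined. They perturb the normalized counters by $O(n^{-c_m})$, with increments $o(1/n)$. The error terms in Section B absorb this perturbation.

### B. Proof of Lemma 1

Fix $0<\eta<1/4$ with $\frac12+\eta<\min_m c_m$. Each $H_m$ preserves the bound $O(n^{-1/2-\eta})$. We show by induction on $m$ that, almost surely, $f_m(n)=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$, with increments $O(1/n)$.

Assume this for $m$. The martingale $\sum_ii^{\eta-1/2}\xi_if_m(i-1)$ has summable conditional variances, so it converges. Kronecker's lemma and the increment bound then give $H_m(\xi f_m)=O(n^{-1/2-\eta})$. The same argument gives $H_m\xi=O(n^{-1/2+\epsilon})$. Expanding (7),

$$s_m=H_m(\xi+f_m)+O(n^{-1/2-\eta}).$$

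Thus $s_m=O(n^{-1/2+\epsilon})$. Its increments are $O(1/n)$, since it is a running mean of bounded terms. The claim for $f_{m+1}$ follows.

By (8) and triangularity, $\delta=x+O(n^{-1/2-\eta})$, where $x$ solves

$$x_m=H_m\Big[\langle\ell_m,\xi\rangle-\sum_{j<m}B_{mj}x_j\Big].$$

In recursive form, with deterministic $o(1)$ terms,

$$x(n)=\Big(I-\frac{GA+o(1)}n\Big)x(n-1)+\frac{G+o(1)}nW^*\xi_n.$$

The coefficient of $W^*\xi_i$ in $nx(n)$ tends to $v^{GA-I}G$ when $i/n\to v>0$. It is $O((i/n)^{\eta-1/2})$, because the eigenvalues of $GA$ are the $c_m$. Lindeberg's theorem and dominated convergence give a Gaussian limit with covariance

$$\Sigma=\int_0^\infty e^{-Nt}G\Gamma Ge^{-N^\top t}\,dt,\tag{9}$$

which solves (2).

By the delta method, the batch error is $A^{-1}W^*\bar\xi_n+o_P(n^{-1/2})$, where $\bar\xi_n$ is the sample mean. The limit is jointly Gaussian. The cross-covariance is $\int_0^1v^{GA-I}G\,dv\;\Gamma A^{-\top}=\Sigma^b$, so the difference has covariance $\Sigma-\Sigma^b$. ∎

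### C. Proof of Lemma 2

Apply Parseval's identity to (9). With $z=z_c(\tau)$,

$$c(\mathrm i\tau I+N)^{-1}=(z^{-1}I+A-I)^{-1}.$$

The vector $v=(z^{-1}I+A-I)^{-1}W^*f$ satisfies $v_m=z\langle\ell_m,f-\sum_{j<m}v_ju_j\rangle$. By induction on $m$, this gives $Uv=(I-\Theta_M(z))f$, which proves the first formula. At $z=1$ we obtain $UA^{-1}W^*=I-\Theta_M(1)$, which proves the second. ∎

### D. Proof of Theorem 1

We first show that $\Sigma$ is nonsingular. By (9), its kernel is invariant under $N^\top$ and is contained in $\ker(WG)$. If the kernel were nonzero, it would contain some $v\ne0$ with

$$A^\top Gv=c_kv\ \text{ for some }k,\qquad WGv=0.$$

Let $j$ be the first index with $v_j\neq0$. Then

$$c_kv_j=\sum_{m\ge j}c_mv_m\langle\ell_m,u_j\rangle=\langle WGv,u_j\rangle=0,$$

a contradiction.

Multiply (2) by $\Sigma^{-1}$ and take traces. This gives

$$\operatorname{tr}(G\Gamma G\Sigma^{-1})=2\operatorname{tr}N=2\operatorname{tr}G-M.$$

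By (1), $\operatorname{tr}(U^*WG)=\operatorname{tr}G$. Consequently,

$$\big\|U\Sigma^{1/2}-WG\Sigma^{-1/2}\big\|_{HS}^2=V_M-2\operatorname{tr}G+(2\operatorname{tr}G-M)=V_M-M.$$

This proves $V_M\ge M$. The statement about expectations follows from Fatou's lemma.

In the equality case, $D_m=P$ and $\ell_m=u_m$ for all $m$. So $\Gamma=A+A^\top-I$, and the unique solution of (2) is $\Sigma=I$. Hence $V_M=M$. The operator $\Theta_M(1)$ is a product of orthogonal projections. Thus $I-\Theta_M(1)$ has norm at most $2$, and its range lies in the span of the margins. This bounds $V_M^b$. ∎

### E. Proof of Theorem 2

The map $Q_m$ is an orthogonal projection in $L^2(D_{m+1})$. So $I-zQ_m$ has norm at most one in that space whenever $|1-z|\le1$. Also $e^{-2|\alpha_m|}\le D_{m+1}/D_m\le e^{2|\alpha_m|}$.

Changing norms at each round therefore costs a bounded total factor. Hence $\|\Theta_M(z)\|$ and $\|Q_m\|$ are uniformly bounded, which bounds $V_M^b$. The identity

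$$I-\Theta_M(z)=z\sum_{m\le M}Q_m\Theta_{m-1}(z)\tag{10}$$

gives $\|I-\Theta_M(z_1(\tau))\|_{HS}\le K\min(1,M/|\tau|)$. Integrating its square in (3) gives $V_M=O(M)$. The lower bound is Theorem 1. ∎

### F. Proof of Theorem 3

**(a)** Write $\gamma=\gamma(c)$ and fix $\eta>0$. The factors converge to periodic ones, uniformly on the compact circle $z_c(\mathbb R)\cup\{0\}$.

By Gelfand's formula and compactness, there is $k$ such that $\|\Theta(z)^k\|\le e^{(\gamma+\eta)kp}$ on this circle. Grouping the factors into blocks of length $kp$ gives $\|\Theta_M(z)\|\le Ke^{(\gamma+2\eta)M}$. The upper bound follows from (3), (10) and $\int|z_c|^2d\tau<\infty$.

If $\gamma=0$, Theorem 1 supplies the lower bound. Otherwise take $\eta<\gamma$ and an interval of $\tau$ on which $\rho=\rho(\Theta(z_c(\tau)))>e^{(\gamma-\eta)p}$.

Fix $\tau$ in this interval. Split the space as $E\oplus E'$, where $E$ is the sum of the generalized eigenspaces for the eigenvalues of modulus $\rho$, and $E'$ is the sum of the others. In adapted norms, every sufficiently late period product preserves the cone $\|v_{E'}\|\le\|v_E\|$. On that cone it expands $\|v_E\|$ by a factor as close to $\rho$ as we wish.

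All earlier factors are invertible, since $z_c(\tau)\ne1$. So some initial vector enters the cone. It follows that $e^{-(\gamma-\eta)M}\|I-\Theta_M(z_c(\tau))\|\to\infty$ throughout the interval. Fatou's lemma in (3) gives the lower bound.

**(b)** Suppose that $\gamma(1)=0$, and let $|1-z|=1$. No eigenvalue of $\Theta(z)$ has modulus above one, and $|\det\Theta(z)|=|1-z|^p=1$. So all eigenvalues have modulus one. Since $\Theta$ has real coefficients,

$$\operatorname{tr}\Theta(z)^{-1}=\overline{\operatorname{tr}\Theta(z)}=\operatorname{tr}\Theta(\bar z).$$

On this circle $z+\bar z=|z|^2$, so $(I-zQ_m)^{-1}=I-\bar zQ_m$. Hence

$$\operatorname{tr}\big[(I-\bar zQ_1)\cdots(I-\bar zQ_p)\big]=\operatorname{tr}\big[(I-\bar zQ_p)\cdots(I-\bar zQ_1)\big].$$

Two polynomials that agree on a circle are equal. Comparing the coefficients of $\bar z^p$ gives $\prod B_{m,m+1}=\prod B_{m+1,m}$, contrary to the assumption.

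**(c)** On an AdaBoost cycle, $\mathbb E_{D_{m+1}}u_m=0$ and

$$D_{m+2}=D_{m+1}\,\frac{1-r_{m+1}u_{m+1}}{1-r_{m+1}^2}.$$

Therefore

$$B_{m+1,m}=\mathbb E_{D_{m+2}}[u_mu_{m+1}]=\frac{\mathbb E_{D_{m+1}}[u_mu_{m+1}]}{1-r_{m+1}^2}=\frac{B_{m,m+1}}{1-r_{m+1}^2}.$$

The two products in (b) are nonzero by assumption. Their ratio is $\prod_m(1-r_m^2)^{-1}>1$. ∎

### G. Proof of Theorem 4

Norms are suprema over time and over $\Omega$. Constants $K$ may depend on a small $\eta\in(0,\gamma_0)$, but not on $n$ or $m$. Let $H$ be the ordinary running mean on bounded sequences, and put $T_m=I-J_mH$.

**Step 1: growth of the linear recursion.** Let $\operatorname{Re}\nu<1$. The equation $x-\nu Hx=y$ is equivalent, for $s=Hx$, to $(i-\nu)s_i=(i-1)s_{i-1}+y_i$. By induction, $|s_i|\le\|y\|/(1-\operatorname{Re}\nu)$. Thus the spectrum of $H$ lies in the disc $|z-\frac12|\le\frac12$.

The period product of the matrices $I-zJ_m$ has the same eigenvalues as $\Theta(z)$, since both fix constants and they agree modulo constants. By the adjugate formula for matrices with commuting entries, $T_p\cdots T_1$ has spectral radius at most $e^{\gamma_0p}$. Hence

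$$\|T_{m+k}\cdots T_{m+1}\|\le Ke^{(\gamma_0+\eta)k}.\tag{11}$$

**Step 2: the cross term.** Fix deterministic numbers $w_m\in[n^{-1/2},1]$. With probability tending to one, the following holds for all $m\le M$. Suppose that, at all times $i\ge n$, we have $|f_m(i)|\le w_m$, and $f_j(i),s_j(i)$ lie in a fixed small neighborhood of $0$ for $j<m$. Then

$$\sup_{i>n}\Big|\frac1i\sum_{n<k\le i}\xi_k\big(e^{f_m(k)}-1\big)\Big|\le Kw_mn^{-1/2+\eta}.\tag{12}$$

To see this, note that the increments of $f_m$ at time $k$ are at most $KM/k$. Replacing $f_m(k)$ by $f_m(k-1)$ therefore costs at most $KM/n$. Drop the terms with $|f_m(k-1)|>w_m$, which changes nothing under the supposition. What remains is a martingale with increments at most $Kw_m$. By Azuma's inequality, the total failure probability is at most $KM\sum_{i>n}\exp(-i\,n^{-1+2\eta}/K)\to0$.

**Step 3: proof of (a).** We may assume $\theta<1/2$. Take $\eta\le\theta/(8+8L)$. Run two independent continuations of the stream from the same state at time $n$, and mark the second with primes. By Jensen's inequality, it suffices to show that the probability that *both* satisfy the event in (a) tends to zero.

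Suppose that both do. Put $w=n^{-\theta/2}$. Then all $s_m,s'_m,f_m,f'_m$ are bounded by $w$ from time $n$ on. Define $d_m=f_m-f_m'$ and $\zeta=\xi-\xi'$, both equal to zero at times up to $n$. With probability tending to one, $\|H\zeta\|\le n^{-1/2+\eta}$ and (12) holds for both runs.

Subtract the two copies of (7), in which the common state at time $n$ cancels. This gives

$$d_{m+1}=T_md_m-J_mH\zeta+e_m,\qquad\|e_m\|\le Kw\big(\|d_m\|+n^{-1/2+\eta}\big).\tag{13}$$

Since $d_1=0$ and $wM\to0$, (11) and the discrete Gronwall inequality yield

$$\|d_m\|\le Kn^{-1/2+\eta}e^{(\gamma_0+\eta)m}.\tag{14}$$

Choose $z$ in the open disc $|z-\frac12|<\frac12$ such that $\Theta(z)$ has an eigenvalue $\mu$ with $|\mu|\ge e^{(\gamma_0-\eta)p}>1$. Let $\chi$ be a corresponding left eigenvector. It annihilates constants, because $\mu\ne1$. So it is also a left eigenvector, with eigenvalue $\mu$, of the period product of the $I-zJ_m$.

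Put $\nu=1/z$, so that $\operatorname{Re}\nu>1$, and define

$$v_{n+1}=1/n,\qquad v_{k+1}=(1-\nu/k)v_k,\qquad\Lambda x=\sum_{k>n}v_kx_k.$$

Then $|v_k|\asymp n^{-1}(k/n)^{-\operatorname{Re}\nu}$, so $\|\Lambda\|\le K$. Also $v_k/k=z(v_k-v_{k+1})$. Hence $\Lambda Hx=z\Lambda x$ for sequences $x$ that vanish up to time $n$.

Equation (13) can be written as $d_{m+1}+\zeta=T_m(d_m+\zeta)+e_m$. Apply $\chi\Lambda$ over $k=\lfloor M/p\rfloor$ periods, and use (14) and $|\mu|\le e^{\gamma_0p}$. We obtain

$$\chi\Lambda d_{kp+1}=(\mu^k-1)\chi\Lambda\zeta+O\big(Mn^{L\gamma_0-1/2-3\theta/8}\big).\tag{15}$$

The variable $\chi\Lambda\zeta$ is a sum of independent centered terms, each $O(1/n)$. Its variance is of order $1/n$, because $\chi$ is nonzero and annihilates constants. Apply the Berry–Esseen theorem to its real or imaginary part, whichever has the larger variance. This shows that $|\chi\Lambda\zeta|\ge n^{-1/2-\eta}$ with probability tending to one.

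The right side of (15) then has modulus at least $K^{-1}n^{L\gamma_0-1/2-\theta/8}$. By (8), the left side has modulus at most

$$KM(\Delta_n+\Delta_n')\le KMn^{L\gamma_0-1/2-\theta}.$$

This is a contradiction for large $n$, which proves the first claim of (a). The second follows because $\Delta_n\le K\mathcal E_n$ whenever $\mathcal E_n$ is small.

**Step 4: proof of (b).** For $i\le n$, replace $\xi_i$ by $\bar\xi_n$, and replace $f_m(i),s_m(i)$ by their batch values. Then (7) holds at all times for the primed run. With probability tending to one, $\|H\xi\|\le n^{-1/2+\eta}$.

Set $w_m=n^{-1/2+2\eta}e^{(\gamma_0+\eta)m}$, with $\eta$ so small that $w_{M+1}\to0$. We prove $\|f_m\|\le w_m$ by induction. Suppose that it holds for all $j\le m$. Then (7) gives $\|s_j\|\le Kw_j$. By (12), together with the bound on $\bar\xi_n$ for the times up to $n$,

$$f_{j+1}=T_jf_j-J_jH\xi+O(w_j^2).$$

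Summing with (11), for large $n$,

$$\|f_{m+1}\|\le Kn^{-1/2+\eta}e^{(\gamma_0+\eta)m}+Kw_m^2\le w_{m+1}.$$

Thus $\mathcal E_n$ and $\Delta_n$ are at most $Kw_M$. Since $\eta$ is arbitrary, this is the upper bound in (b). It also shows that $\mathcal E_n\le n^{-\theta}$ for all small $\theta$ with probability tending to one. Part (a) then gives the matching lower bound on $\Delta_n$. ∎
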